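# THE GLOBAL COST OF SOLVING SPARSE DIAGONALLY DOMINANT NONLINEAR SYSTEMS OF EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of evaluations of $F$ needed to solve $F(x)=0$ from a distant starting point when the sparsity pattern is known. The Jacobian is assumed to have nonpositive off-diagonal entries, diagonal entries at most $1$, and row sums at least $1/\kappa$. Evaluations of the whole vector $F$ are counted, and arithmetic is not. With three nonzeros per row and three groups of columns, every deterministic or randomized algorithm needs $\Omega(N/\log^4N)$ evaluations in the worst case to reduce a maximum-norm error bound by a factor of four. Here $N=\min\{n,\kappa\}$, and $n$ is the number of equations. Up to logarithmic factors, this is the cost for dense systems. In contrast, the error bound can be halved with $O(\sqrt\kappa\log^2\kappa)$ evaluations for tridiagonal systems, and with $O(\log\kappa)$ evaluations for systems with two nonzeros per row, independently of $n$.

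**Key words.** nonlinear system of equations, sparsity, finite difference, M-function, contraction, evaluation complexity, lower bound

**AMS(MOS) subject classifications.** 65H10, 65Y20, 68Q17

## 1. Introduction

We are concerned with the system

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T:\mathbb R^n\to\mathbb R^n,$$

whose Jacobian has a known sparsity pattern. We ask how many evaluations of $F$ this knowledge can save.

Near a root it saves a great deal. Following Coleman and Moré [3], call a partition of the columns *consistent* if no row has two nonzeros in the same group. Given a consistent partition into $p$ groups, the algorithm of Curtis, Powell, and Reid [4] approximates the Jacobian from $p+1$ evaluations. In particular, it solves a nonsingular linear system exactly, whatever its size or condition. Schubert's update [15] uses one evaluation per step. Li's secant/finite difference algorithm [10] uses $p$ evaluations per step and is locally $q$-superlinearly convergent. Away from the root Li uses a line search, for which no bound on the cost is given.

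This paper studies that global cost for a classical family of systems, which are M-functions in the sense of Rheinboldt [14].

**Definition 1.1.** For $\kappa\ge2$, let $\mathcal M(\kappa)$ be the class of continuously differentiable maps $F$ that satisfy, everywhere in $\mathbb R^n$,

$$\partial_jf_i\le0\quad(j\ne i),\qquad \partial_if_i\le1,\qquad \sum_j\partial_jf_i\ge\frac1\kappa .$$

Equivalently, $G(x)=x-F(x)$ is order preserving and is a contraction with factor $1-1/\kappa$ in the maximum norm. Thus $F$ has a unique root $x^*$. Order-preserving contractions arise from monotone difference schemes and from discounted control problems and games.

**Definition 1.2.** An *algorithm* is given the pattern, $\kappa$, a point $x^0$, and a bound $r\ge\|x^0-x^*\|_\infty$. It evaluates $F$ at points of its choice, and may use unlimited memory and exact arithmetic. It attains *accuracy* $\varepsilon$ if its output is within $\varepsilon r$ of $x^*$ in the maximum norm.

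Two upper bounds are known that do not use sparsity. The iteration $x\mapsto G(x)$ needs $O(\kappa\log(1/\varepsilon))$ evaluations. The cutting method of Chen, Li, and Yannakakis [2], in the form given in § 2, needs $O(n\log(\kappa/\varepsilon))$. See Feodorov and Haslebacher [7] for recent work on running time.

The lower bounds known to us do not apply to a known sparse pattern. The classical bounds for convex quadratics [12] either restrict the search directions or hide the problem by a dense rotation. The bound of Goyal and Grand-Clément [9] for value iteration restricts the search directions. The bounds of Dereziński, Epperly, and Meyer [5] allow arbitrary algorithms, but concern general matrices. No linear example can serve our purpose, because $p+1$ evaluations determine it. Moreover, sparsity does give global savings in other settings, as Dong et al. [6] show for sums of convex functions of few variables.

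We prove the following bounds for $\mathcal M(\kappa)$ at accuracy $1/4$, with $N=\min\{n,\kappa\}$.

| Pattern | Evaluations | Result |
|---|---|---|
| At most two nonzeros per row | $O(\log\kappa)$ | Theorem 2.2 |
| Tridiagonal | $O(\sqrt\kappa\log^2\kappa)$ | Theorem 5.4 |
| Worst pattern with three nonzeros per row and $p=3$ | $\Omega(N/\log^4N)$ | Theorem 4.2 |

The last line is the main result. It holds for infinitely differentiable systems and randomized algorithms, even if exact derivatives are supplied free. Thus, with only three groups of columns, no algorithm improves in the worst case on the better of the two dense methods by more than logarithmic factors.

The first line shows that three nonzeros per row is the threshold. The second shows that the row counts and the number of groups do not determine the global cost, since a tridiagonal pattern also has three nonzeros per row and $p=3$.

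The lower bound uses a variant of pointer chasing [13], together with two standard devices: parity secret sharing, and the representation of a bit by two monotone signals [8]. The main difficulty is that a contraction cannot amplify differences. In our construction, reading a table with $2^k$ entries through a function of two variables uses up about $2^k$ units of signal amplitude. We make this affordable by taking the $k$th address digit from about $2^k$ stages earlier.

Two elementary upper bounds are given in § 2. A discrete table problem is analyzed in § 3 and is converted into a sparse system in § 4. The tridiagonal algorithm is given in § 5.

Throughout, $\|\cdot\|$ is the maximum norm, $\gamma=1/\kappa$, $\mathbf 1$ is the vector of ones, $t_+=\max\{t,0\}$, and $\operatorname{med}$ is the median of three numbers. Logarithms are to base two, and implied constants are absolute. By integration along a segment, $F(x)-F(y)=J(x-y)$ for a matrix $J$ whose entries satisfy the inequalities of Definition 1.1. In particular, $\|J\|\le2$.

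## 2. Two elementary upper bounds

The following lemma is a version of the method of [2]. We include a proof because we need it in § 5.

**Lemma 2.1.** *Let $F\in\mathcal M(\kappa)$, $\|x^0-x^*\|\le r$, and $0<\omega\le r$. A point $q$ with $\|F(q)\|\le\omega$ can be found deterministically with at most $n\log(16\kappa r/\omega)+1$ evaluations.*

*Proof.* We maintain a measurable set $\Omega$, initially the cube with center $x^0$ and radius $2r$. Let $q$ minimize $\int_\Omega\|x-q\|\,dx$, and put

$$P_i^\pm=\{x\in\Omega:\ \pm(x_i-q_i)=\|x-q\|\}.$$

These sets partition $\Omega$ up to a null set. The derivative of the integral with respect to $q_i$ is $\operatorname{vol}P_i^--\operatorname{vol}P_i^+$, so these two volumes are equal.

Evaluate $F(q)$, and stop if $\|F(q)\|\le\omega$. Otherwise, for each $i$, remove $P_i^+$ if $f_i(q)\ge0$, and remove $P_i^-$ if $f_i(q)<0$. This halves the volume of $\Omega$.

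No point $x$ within $\tau=\gamma\omega/8$ of $x^*$ is removed. Indeed, $\|F(q)\|>\omega$ implies $\|x-q\|\ge\omega/2-\tau>\omega/4$. If $x\in P_i^+$, then

$$f_i(q)\le f_i(x)-\gamma\|x-q\|<2\tau-\gamma\omega/4=0.$$

Similarly, $x\in P_i^-$ implies $f_i(q)>0$. Hence there are at most $n\log(2r/\tau)$ halvings. ∎

Since $\|q-x^*\|\le\kappa\|F(q)\|$, accuracy $\varepsilon$ costs $O(n\log(\kappa/\varepsilon))$ evaluations.

**Theorem 2.2.** *Let $F\in\mathcal M(\kappa)$ have at most two nonzeros in each row of its pattern, and let $0<\varepsilon\le1/2$. A deterministic algorithm attains accuracy $\varepsilon$ with $O(\log\kappa\,\log(1/\varepsilon))$ evaluations.*

*Proof.* It suffices to halve $r$. Equation $i$ is equivalent to $x_i=g_i(x_{\nu(i)})$, where $\nu(i)\neq i$ and $g_i$ has Lipschitz constant $1-\gamma$. For a row with one nonzero, $g_i$ is a constant. Every subgraph of the graph with edges $\{i,\nu(i)\}$ has at most as many edges as vertices, so this graph can be colored with three colors.

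Fix a color and an integer $k$ with $|k|\le2$. Set $x_j=x_j^0+kr/2$ for all $j$ of the other colors. For each $i$ of the chosen color, $g_i(x_{\nu(i)})$ is within $3r$ of $x_i^0$. Simultaneous bisection encloses all these values in intervals of length at most $\gamma r/2$, using $O(\log\kappa)$ evaluations. Do this for all fifteen choices of color and $k$.

Let $\tilde F\in\mathcal M(\kappa)$ be any system with the same pattern that agrees with these evaluations and has its root $\tilde x$ within $r$ of $x^0$. Put $d=\|\tilde x-x^*\|$. For each $j$, one of the five points $v=x_j^0+kr/2$ satisfies

$$|x_j^*-v|+|v-\tilde x_j|\le\max\{d,r/2\}.$$

Comparing the two systems through these points gives

$$d\le(1-\gamma)\max\{d,r/2\}+\gamma r/2.$$

Therefore $d\le r/2$, and $\tilde x$ can be taken as the next center. ∎

## 3. A table problem and its properties

Let $T\ge3$, $L$, and $D$ be positive integers, and let $\lambda_1,\dots,\lambda_D\in\{1,\dots,T\}$ be given *lags*. There are $T$ layers, each containing $L$ tables

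$$\varphi_{t,j}:\{0,\dots,2^D-1\}\to\{0,1\}^{D\times L},\qquad 1\le t\le T,\quad 1\le j\le L.$$

All bits of all tables are independent and uniform. Define digits $\beta$, addresses $I$, and words $Y$, layer by layer, by

$$\beta_{t,j,k}=\bigoplus_{i=1}^L Y_{t-\lambda_k,i}[k,j],\qquad I_{t,j}=\sum_{k=1}^D2^{k-1}\beta_{t,j,k},\qquad Y_{t,j}=\varphi_{t,j}(I_{t,j}).\tag{3.1}$$

Here $\oplus$ is addition modulo two. We call $t-\lambda_k$ the *source* of $\beta_{t,j,k}$. A digit whose source is not positive is defined to be zero.

In one *round*, a procedure chooses $Q$ positions in every table and then receives the entries at all these positions. Put

$$m(u)=\#\{k:\lambda_k\le u\}.$$

**Lemma 3.1.** *Suppose that $\lambda_1=1$ and*

$$Q\sum_{u=1}^{T-1}2^{-m(u)}\le\frac12.\tag{3.2}$$

*Then any randomized procedure using at most $T-2$ rounds outputs $(\beta_{T,1,1},\dots,\beta_{T,L,1})$ with probability at most $(T+1)2^{-L}$.*

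*Proof.* We compare two experiments that agree until a bad event occurs, in the manner of [1].

Each address depends only on earlier layers. The tables can therefore be generated by choosing independent uniform words $Y_{t,j}$, placing them at their addresses, and filling all other entries independently. Each bit of these words occurs in at most one parity in (3.1). Hence the digits with positive sources are independent and uniform. Given the digits, the words are uniform subject to the parity constraints.

It follows that the procedure can be answered as follows. Choose the digits first, and attach an independent uniform word to every table position. Answer each request with the attached word, with one exception. When the last of the $L$ addressed entries of a layer $t$ is first read, correct its bits to give the prescribed digits with source $t$. Requests within a round are processed in a fixed order, and repeated requests receive the same answer.

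In the *modified experiment*, the correction for layer $t$ is made only if it falls in round $t$ or later. The two experiments agree unless, for some $t$, the following event occurs:

$$E_t:\quad\text{all $L$ addressed entries of layer $t$ are read before round $t$.}$$

We now work in the modified experiment, and condition on the attached words and on the random choices of the procedure. The requests of round $\rho$ then depend only on digits with sources less than $\rho$. Indeed, an earlier correction concerns a layer $t<\rho$. Whether it occurs depends on earlier requests and on the addresses of layer $t$, and its value depends on digits with source $t$.

Fix $t$. For each $j$, specify one of the $Q$ requests to table $(t,j)$ in some round $\rho_j<t$. For this request to equal $I_{t,j}$, it must agree with the $m(t-\rho_j)$ digits of that address whose sources are at least $\rho_j$.

Expose all digits in increasing order of their sources. Each of the digits just mentioned must then equal a value that is already determined, and different $j$ involve different digits. Thus all $L$ specified requests succeed with probability at most $\prod_j2^{-m(t-\rho_j)}$. Summing over the specifications and using (3.2), we obtain

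$$\Pr(E_t)\le\Bigl(Q\sum_{u=1}^{T-1}2^{-m(u)}\Bigr)^L\le2^{-L}.$$

Finally, the output after $T-2$ rounds is independent of the digits with source $T-1$. In the modified experiment it is therefore correct with probability at most $2^{-L}$. Adding the probabilities of the events $E_t$ proves the lemma. ∎

From now on $K$ is a sufficiently large integer, and

$$T=2^K,\qquad L=3K,\qquad Q=2DL,\qquad \Lambda=\max_k\frac{2^{k+4}}{\lambda_k}.\tag{3.3}$$

We use two choices of lags. Both have $\lambda_1=1$ and $D\le2K$, so that $Q\le12K^2$.

**(a)** Let $h=\lceil\log(24K^3)\rceil$, $D=K+h$, and $\lambda_k=\lceil2^{k-h}\rceil$. Then $m(u)=h+\lfloor\log u\rfloor$ for $u<T$. The left side of (3.2) is $QK2^{-h}\le1/2$, and $\Lambda=2^{h+4}=O(K^3)$.

**(b)** Let $D=2K$ and $\lambda_k=1$ for all $k$. The left side of (3.2) is at most $Q/T\le1/2$, and $\Lambda=16T^2$.

## 4. Systems with three nonzeros per row

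We first express (3.1) as a network of scalar equations. A *gate* is a function of at most two real arguments that is nondecreasing in each argument and has Lipschitz constant one in the maximum norm. Constants, $\min$, and $\max$ are gates. So are $z\mapsto\operatorname{med}(-A,A,z)$ and $(y,a)\mapsto\operatorname{med}(y,y+w,a)$, for constants $A$ and $w$.

For signs $\xi_c\in\{-1,1\}$, $0\le c<2^D$, define the *table gate*

$$g_\xi(y,y')=\frac{y+y'}2+\sum_c\xi_c\Bigl(1-\frac{|y'-y-8c|}2\Bigr)_+ .\tag{4.1}$$

The summands have disjoint supports. Wherever the two partial derivatives exist, they are nonnegative and sum to one. Hence $g_\xi$ is a gate.

A pair $(a^+,a^-)$ *carries the bit $\beta$ with amplitude $A$* if

$$(2\beta-1)a^+\ge A,\qquad(2\beta-1)a^-\le-A.$$

If $(a^+,a^-)$ and $(b^+,b^-)$ carry two bits with amplitude $A$, then

$$\Bigl(\max\{\min(a^+,b^-),\min(a^-,b^+)\},\ \max\{\min(a^+,b^+),\min(a^-,b^-)\}\Bigr)\tag{4.2}$$

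carries their parity with amplitude $A$.

The following *loop* reads one sign of a table. Its inputs are pairs $(a_k^+,a_k^-)$, $1\le k\le D$, and $w_k=2^{k+2}$:

$$\begin{aligned}
y_k&=\operatorname{med}(y_{k-1},\,y_{k-1}+w_k,\,a_k^+),&&k=1,\dots,D,\\
z_D&=g_\xi(y_0,y_D),\\
z_{k-1}&=\operatorname{med}(z_k,\,z_k-w_k/2,\,a_k^-),&&k=D,\dots,1,\\
y_0&=\operatorname{med}(-A,\,A,\,z_0).
\end{aligned}\tag{4.3}$$

The loop adds the address to $y_0$, picks up the sign stored there, and removes the address again. The feedback then drives $y_0$ to $A$ or $-A$.

**Lemma 4.1.** *Let $A>0$, and suppose that $(a_k^+,a_k^-)$ carries $\beta_k$ with amplitude $A+2w_k+1$ for every $k$. Put $I=\sum_k2^{k-1}\beta_k$. If each equation in (4.3) holds with error at most $\eta$, where $(2D+1)\eta\le1/2$, then*

$$|y_0-\xi_IA|\le\eta.$$

*The same is true if the values of all gates are truncated to $[-X,X]$, where $X\ge A+2w_D+1$.*

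*Proof.* The last equation gives $|y_0|\le A+1$. Starting from this $y_0$, evaluate the first three lines exactly. Since $\sum_{i\le k}w_i<2w_k$, the third argument of each median is at least as large in absolute value as the other two. Since also $\sum_k\beta_kw_k=8I$, the exact values are

$$\hat y_k=y_0+\sum_{i\le k}\beta_iw_i,\qquad \hat z_k=y_0+\xi_I+\frac12\sum_{i\le k}\beta_iw_i .$$

Truncation does not affect them. Gates do not expand errors, so

$$|z_0-y_0-\xi_I|\le(2D+1)\eta\le1/2.$$

Suppose that $\xi_I=1$. If $z_0<A$, then $\operatorname{med}(-A,A,z_0)\ge z_0\ge y_0+1/2$, which contradicts the last equation. Thus $z_0\ge A$ and $|y_0-A|\le\eta$. The case $\xi_I=-1$ is symmetric. ∎

**Theorem 4.2.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N=\min\{n,\kappa\}\ge N_0$. Then there exist*

- *an $n\times n$ pattern with at most three nonzeros per row and a consistent partition into three groups,*
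- *a number $r>0$, and*
- *a probability distribution on finitely many infinitely differentiable systems in $\mathcal M(\kappa)$ with this pattern and with $\|x^*\|\le r$,*

*such that every randomized algorithm making at most $cN/\log^4N$ evaluations outputs a point within $r/4$ of $x^*$ with probability at most $1/N$. This holds even if an evaluation returns all derivatives of $F$ at the chosen point.*

*If $\kappa\ge n^3$, the pattern can also be chosen to have bandwidth $O(\log^4n)$.*

*Proof.* Use the parameters (3.3), with either choice of lags, and put

$$A_t=(2T-t)\Lambda,\qquad X=3T\Lambda,\qquad\theta=\frac1{100K}.$$

We shall choose $K$ so that

$$\kappa\ge100KX.\tag{4.4}$$

*The network.* Each digit $\beta_{t,j,k}$ and each bit of $Y_{t,j}$ is represented by a pair of variables. A digit with nonpositive source is represented by the constants $(-X,X)$. Any other digit is formed from the pairs of its $L$ source bits by $L-1$ applications of (4.2).

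For each of the $DL$ output bits of table $(t,j)$ we use two loops (4.3). Both have $A=A_t$, and both take the digits of $I_{t,j}$ as inputs. In the first loop, $\xi_c=1$ if the bit of $\varphi_{t,j}(c)$ in question is one, and $\xi_c=-1$ otherwise. The second loop has the opposite signs. The variables $y_0$ of the two loops form the pair for this bit of $Y_{t,j}$.

Each layer has $O(D^2L^2)=O(K^4)$ gates. The connections do not depend on the tables. Only the table gates do, and there are $Q=2DL$ of them for each table.

*The system.* Let $\hat g_i$ be gate $i$ with its values truncated to $[-X,X]$. Let $\tilde g_i$ be the convolution of $\hat g_i$ with a smooth probability density supported within distance $\theta$ of the origin. Then $\tilde g_i$ is a smooth gate, and $|\tilde g_i-\hat g_i|\le\theta$.

If gate $i$ has arguments $x_j$ and $x_k$, introduce two private variables $x_{i'}$ and $x_{i''}$, and define

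$$G_{i'}(x)=(1-\gamma)x_j,\qquad G_{i''}(x)=(1-\gamma)x_k,\qquad G_i(x)=(1-\gamma)\tilde g_i(x_{i'},x_{i''}).$$

Gates with fewer arguments receive fewer private variables. Put $F(x)=x-G(x)$.

The Jacobian of $G$ is nonnegative and has row sums at most $1-\gamma$, so $F\in\mathcal M(\kappa)$. Every row of $F'$ has at most three nonzeros. The unprimed, primed, and doubly primed variables form a consistent partition.

*The root.* Since $G$ maps the cube $\|x\|\le X$ into itself, we may take $r=X$. By (4.4), $\gamma X\le\theta$. Hence the root satisfies every truncated gate equation $x_i=\hat g_i(x_j,x_k)$ with error at most

$$2\gamma X+\theta\le\eta:=3\theta.$$

Notice that $(2D+1)\eta\le1/2$ and $2L\eta\le1$.

We show by induction on $t$ that, at the root, the pairs for $Y_{t,j}$ carry the correct bits with amplitude $A_t-\eta$. A parity network has depth at most $2(L-1)$. By the induction hypothesis, a digit $\beta_{t,j,k}$ with positive source is therefore carried correctly with amplitude

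$$A_{t-\lambda_k}-1=A_t+\lambda_k\Lambda-1\ge A_t+4w_k-1\ge A_t+2w_k+1.$$

Since $X\ge A_{t-\lambda_k}$ for all $t$ and $k$, the constant digits also have this amplitude, and $X\ge A_t+2w_D+1$. Lemma 4.1 completes the induction.

In particular, the digits $\beta_{T,j,1}$ are carried with amplitude $A_{T-1}-1\ge T\Lambda=r/3$. The signs of the coordinates of any point within $r/4$ of $x^*$ reveal all these digits.

*The evaluations.* The $c$th summand of (4.1) vanishes unless $|y'-y-8c|<2$. The value and all derivatives of a smoothed table gate at a given point therefore depend on at most one sign $\xi_c$, and $c$ is determined by the point.

Thus one evaluation of $F$ and its derivatives can be simulated by one round of the table problem. By Lemma 3.1, an algorithm using at most $T-2$ evaluations succeeds with probability at most $(T+1)/T^3$.

*The parameters.* With the lags (a), the number of variables and the right side of (4.4) are both at most $C2^KK^4$, for an absolute constant $C\ge1$. Take the largest $K$ with $C2^KK^4\le N$, and add equations $x_i=0$ to reach dimension $n$. For large $N$ we then have $T-2\ge cN/\log^4N$ and $(T+1)/T^3\le1/N$.

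If $\kappa\ge n^3$, take the lags (b) and choose $K$ in the same way from the number of variables. Then $100KX=4800KT^3\le n^3$ for large $n$, so (4.4) holds. Each layer now reads only itself and the preceding layer. Ordering the variables by layers gives bandwidth $O(K^4)$. ∎

These systems have bounded second derivatives and nonsingular Jacobians. Hence they satisfy the hypotheses of Li's local theorem [10, Thm. 4.1], with $p=3$. Their difficulty lies in reaching the neighborhood in which that theorem applies.

## 5. An algorithm for tridiagonal systems

Let $F\in\mathcal M(\kappa)$ be tridiagonal. Suppose that $\|x^0-x^*\|\le r$, and put

$$\ell=\lceil\sqrt\kappa\,\rceil,\qquad s=r/16,\qquad\delta=\gamma s,\qquad B=\lceil2\kappa\rceil.$$

By adding equations $x_i=0$, with $x_i^0=0$, we may assume that the indices are $0,\dots,M\ell$, where $M\ge2$, and that $x_0^*=x_{M\ell}^*=0$. The *windows* are

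$$W_j=\{(j-1)\ell,\dots,(j+1)\ell\},\qquad1\le j<M.$$

Windows whose indices $j$ agree modulo three are disjoint. All windows can therefore be treated together, at three times the cost of one.

The algorithm is an overlapping domain decomposition in which the window problems are tabulated in advance. Only a constant number of them are solved per window. A further $O(\ell)$ profiles are computed together in a pipeline, and the remaining approximations are translates of these profiles.

Call a vector $z$ on a window $\{a,\dots,b\}$ a *$\tau$-solution* if

$$f_i(z-\tau\mathbf 1)\le0\le f_i(z+\tau\mathbf 1),\qquad a<i<b.$$

**Lemma 5.1.** *If $z$ is a $\tau$-solution and $E=\max\{|z_a-x_a^*|,|z_b-x_b^*|\}$, then*

$$|z_i-x_i^*|\le\tau+(1-\gamma)^{\min\{i-a,\,b-i\}}(E-\tau)_+,\qquad a\le i\le b .$$

*Proof.* Put $v=x^*-z-\tau\mathbf 1$. For $a<i<b$ we have $f_i(x^*)-f_i(z+\tau\mathbf 1)\le0$, and Definition 1.1 gives

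$$v_i\le(1-\gamma)\max\{v_{i-1},v_{i+1},0\}.$$

From an interior index with $v_i>0$ we can thus move to a neighbor at which $v$ is larger by a factor of at least $1/(1-\gamma)$. Repeated moves must end at $a$ or $b$, after at least $\min\{i-a,b-i\}$ steps. This bounds $x_i^*-z_i$. The opposite bound is symmetric. ∎

Now fix a vector $y$ on the window. For $a<i<b$ and integers $k,k'\ge0$, put

$$H_i(k,k')=f_i(y_{i-1}-\delta k,\ y_i,\ y_{i+1}+\delta k')-f_i(y).$$

Then $H_i(0,0)=0$, and $H_i$ is nondecreasing in $k$ and nonincreasing in $k'$. It changes by at most $\delta$ when one argument changes by one.

A *profile* is a vector $e=(e_a,\dots,e_{b-1})$ of nonnegative integers such that

$$|H_i(e_{i-1},e_i)|\le\delta,\qquad a<i<b.$$

Its *size* is $|e|=\sum_je_j$.

**Lemma 5.2.** *With $O(\ell\log^2\kappa)$ evaluations of $F$, one can deterministically compute a list of profiles such that, for every real $t\in[0,B)$, some listed profile satisfies $t-3\ell\le|e|\le t$.*

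*Proof.* We construct an ordering whose initial segments give profiles, and then select from it.

*The ordering.* For $a<i<b$, put $\pi_i(0)=0$ and

$$\pi_i(k')=\#\{k\in\{1,\dots,B\}:H_i(k-1,k'-1)<0\},\qquad1\le k'\le B.$$

The function $\pi_i$ is nondecreasing. Form a forest on the nodes $(j,k)$, where $a\le j<b$ and $0\le k\le B$. We call $j$ the *level* of the node. The roots are the nodes of level $a$, and the parent of $(i,k')$ is $(i-1,\pi_i(k'))$.

Order roots and siblings by their second coordinates. List the forest in preorder, and delete the nodes $(j,0)$, which come first. In the resulting order each level appears in increasing order, and

$$(i-1,k)\text{ precedes }(i,k')\iff k\le\pi_i(k')\iff H_i(k-1,k'-1)<0.\tag{5.1}$$

Consider an initial segment with fewer than $B$ nodes, and let $e_j$ count its nodes of level $j$. We claim that $e$ is a profile. Write $k=e_{i-1}$ and $k'=e_i$. If $k=0$, then $H_i(k,k')\le0$. If $k\ge1$, then $(i-1,k)$ precedes $(i,k'+1)$, so $H_i(k-1,k')<0$ and $H_i(k,k')<\delta$. Similarly, $H_i(k,k')\ge0$ if $k'=0$. If $k'\ge1$, then $(i,k')$ precedes $(i-1,k+1)$, so $H_i(k,k'-1)\ge0$ and $H_i(k,k')\ge-\delta$. This proves the claim.

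*Tracing a node.* The numbers of nodes of each level that precede $(j,k)$ are given by

$$\begin{aligned}
&e_j=k-1,\qquad e_{j-1}=\pi_j(k),\qquad e_{i-1}=\pi_i(e_i)\quad(i<j),\\
&e_i=\max\{k':\pi_i(k')\le e_{i-1}\}\quad(i>j).
\end{aligned}$$

By (5.1), each step of these recurrences is a bisection using $O(\log\kappa)$ values of a single component $f_i$. The counts in a block of consecutive levels containing $j$ require only the rows between those levels.

Three evaluations of $F$ give the value of every component at its own prescribed point, because rows that agree modulo three have disjoint variables. To trace several nodes, let trace number $u$ perform its rightward step at row $i$ in time slot $u+i-a$. Treat the leftward steps similarly afterwards. No row is then used by two traces in the same slot. Hence $O(\ell)$ nodes in each of any collection of disjoint blocks can be traced through their blocks with $O(\ell\log\kappa)$ evaluations in all.

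*Selection.* We merge and thin samples, in the spirit of Munro and Paterson [11]. Let $\mathcal U$ be an initial segment whose counts are known. For a block of levels, let $U$ be the number of its nodes in $\mathcal U$, and rank these nodes $0,\dots,U-1$. We construct a sample of at most $4\ell$ of them such that every run of consecutive unsampled ranks has length at most $U/(2\ell)$.

Any sample with this property and with known ranks can be thinned to size $4\ell$. Divide $[0,U)$ into $2\ell$ equal intervals, and keep the first and last sampled rank in each. Every newly created run lies in one interval, so the property is preserved.

For a single level, we thin the set of all its nodes. For the union of two adjacent blocks, the union of their samples leaves runs of length at most $(U_1+U_2)/(2\ell)$. We trace these nodes, of which there are at most $8\ell$, to obtain their ranks in the larger block, and then thin. After $O(\log\ell)$ stages we have a sample for all of $\mathcal U$, with the counts for each sampled node. The cost is $O(\ell\log^2\kappa)$.

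Apply this procedure first to all $2\ell B$ nodes. It gives an initial segment whose size is between $B$ and $2B$. Apply it again to that segment. The unsampled runs now have length at most $B/\ell\le2\ell$. The counts belonging to sampled ranks below $B$, together with $e=0$, form the required list. ∎

**Algorithm 5.3.** Given $x^0$ and $r$, perform the following steps.

1. On each window $\{a,\dots,b\}$, consider the $33^2$ pairs of end values $y_a=x_a^0+ks$ and $y_b=x_b^0+k's$, with integers $|k|,|k'|\le16$. For each pair, use Lemma 2.1 to find $y$ with these end values and with $|f_i(y)|\le\delta$ for $a<i<b$.

2. For each such $y$, compute the list of Lemma 5.2.

3. For end values $\alpha$ and $\beta$ within $r$ of $x_a^0$ and $x_b^0$, respectively, define two vectors as follows. Let $y=y(\alpha,\beta)$ be the stored vector with $0\le y_a-\alpha<s$ and $0\le\beta-y_b<s$. Take the profile $e$ supplied by Lemma 5.2 for $t=(y_a-\alpha+\beta-y_b)/\delta$, and put
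$$z_i(\alpha,\beta)=y_i+\alpha-y_a+\delta\sum_{j=a}^{i-1}e_j .$$

4. Set $u_j=x^0_{j\ell}$ for $0\le j\le M$, and put $q=(1-\gamma)^\ell$. In one *sweep*, simultaneously replace each $u_j$, $0<j<M$, by the middle component of $z(u_{j-1},u_{j+1})$ on $W_j$, truncated to $[x^0_{j\ell}-r,\,x^0_{j\ell}+r]$. Make $\nu$ sweeps, where $q^\nu\le1/16$.

5. Return a vector whose $i$th component is taken from $y(u_{j-1},u_{j+1})$ on any window $W_j$ containing $i$.

Steps 3–5 do not evaluate $F$.

**Theorem 5.4.** *Let $F\in\mathcal M(\kappa)$ be tridiagonal, and let $\|x^0-x^*\|\le r$. Algorithm 5.3 returns a point within $r/2$ of $x^*$ after $O(\sqrt\kappa\log^2\kappa)$ evaluations. Consequently, for $0<\varepsilon\le1/2$, accuracy $\varepsilon$ is attained deterministically with*

$$O\bigl(\sqrt\kappa\,\log^2\kappa\,\log(1/\varepsilon)\bigr)$$

*evaluations, independently of $n$.*

*Proof.* With its end values fixed, a window problem belongs to $\mathcal M(\kappa)$ and has $2\ell-1$ unknowns. By Lemma 5.1 with $\tau=0$, its solution is within $2r$ of $x^*$, and hence within $3r$ of $x^0$. Step 1 therefore costs $O(\ell\log\kappa)$ evaluations. Step 2 costs $O(\ell\log^2\kappa)$.

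In step 3 we have $0\le t<2s/\delta\le B$, so the required profile exists. The vector $z=z(\alpha,\beta)$ satisfies

$$z_a=\alpha,\qquad|z_b-\beta|\le\sigma:=3\ell\gamma s,\qquad\|z-y\|\le s.$$

For $a<i<b$,

$$(z_{i-1},z_i,z_{i+1})=(y_{i-1}-\delta e_{i-1},\ y_i,\ y_{i+1}+\delta e_i)+(z_i-y_i)(1,1,1).$$

At the first triple on the right, $|f_i|\le2\delta=2\gamma s$. Adding a number $d\ge0$ to all arguments increases $f_i$ by at least $\gamma d$. It follows that $z$ is a $3s$-solution. For the same reason, $y$ is an $s$-solution.

Let $E=\max_j|u_j-x^*_{j\ell}|$, and let $E'$ be its value after one sweep. Truncation does not increase the error. By Lemma 5.1,

$$(E'-3s)_+\le q\,(E-3s)_++q\sigma .$$

Since $q\le1/(1+\gamma\ell)$, we have $q\sigma/(1-q)\le3s$. After step 4, therefore,

$$E\le3s+q^\nu r+3s\le7s.$$

The vectors used in step 5 are $s$-solutions whose end errors are at most $8s$. By Lemma 5.1, all their components have error at most $8s=r/2$. Repeating the algorithm $\lceil\log(1/\varepsilon)\rceil$ times gives the last assertion. ∎

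## 6. Concluding remarks

A consistent partition into three groups allows a linear system to be solved with four evaluations, and gives local superlinear convergence with three evaluations per step. Theorem 4.2 shows that this saving has no global counterpart for general patterns in $\mathcal M(\kappa)$. At accuracy $1/4$, the worst-case cost with three nonzeros per row and three groups lies between

$$\Omega\!\left(\frac{\min\{n,\kappa\}}{\log^4\min\{n,\kappa\}}\right)\qquad\text{and}\qquad O\bigl(\min\{n\log\kappa,\ \kappa\}\bigr),$$

and the upper bound also holds for dense systems. Theorems 2.2 and 5.4 show that more specific structure does give large savings.

The results concern evaluations of the whole vector $F$. They do not settle the cost when single components are charged separately. The upper bounds ignore arithmetic and rounding error, and we do not claim that Lemma 2.1 can be implemented efficiently.

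Two questions remain open. We do not know whether the exponent $1/2$ in Theorem 5.4 is optimal. We also do not know whether every fixed bandwidth, including the five- and seven-diagonal patterns tested in [10], permits an exponent below one.
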